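# Classifying Two Atom Queries for Consistent Query Answering Is NP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under primary key constraints, consistent query answering for a fixed Boolean conjunctive query $q$ with two atoms and no constants is known to be in PTime or coNP-complete. We show that deciding, given $q$, whether it lies on the hard side of this dichotomy is NP-complete. For keys of length $l$ the decision can be made in time $2^{O(\sqrt l)}|q|^{O(1)}$, and the exponent is optimal under the Exponential Time Hypothesis. We also show that a query with a fork-tripath, the witness of hardness used in the dichotomy, has one with $O(l)$ facts. This bound is tight, and the previous bound was exponential.

## 1 Introduction

A database assembled from several sources may hold different facts with the same primary key. Each way of keeping one fact per key is a *repair*. *Consistent query answering* [1] avoids choosing among the repairs by accepting a Boolean query only when all of them satisfy it. For some conjunctive queries this can be checked in polynomial time, and for others it is coNP-complete. A system that receives a query therefore has to find out which case it is facing.

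Padmanabha, Segoufin and Sirangelo [12] proved that queries with two atoms have no intermediate complexity. Their classification is syntactic except for the *2way-determined* queries. Such a query is on the hard side when there exists a database of a special shape, called a *fork-tripath*. If it only has a *triangle-tripath*, it is solved by combining a greedy fixpoint algorithm with bipartite matching. If it has neither, the fixpoint algorithm suffices.

This criterion quantifies over all databases. The conclusion of [12] states that it is decidable, because fork-tripaths of exponential size suffice, and suggests that better decision procedures should exist.

In this paper we determine how much better they can be. We show that tripaths of size linear in the key length $l$ suffice, and that this is optimal. The classification is in NP and can be computed in time $2^{O(\sqrt l)}|q|^{O(1)}$. The main idea is that a two-atom query defines a *linear* relation between keys, which Kronecker's canonical form splits into an invertible part and shift registers. An arm of a tripath moves these registers back and forth. Only $O(\sqrt l)$ changes of direction are ever needed.

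Our main result is the matching lower bound. These changes of direction can encode independent Boolean choices, and the classification is NP-complete. So, unless PTime = NP, no criterion checkable in polynomial time characterizes the tractable two-atom queries, whether or not it uses tripaths. Under the Exponential Time Hypothesis (ETH), the exponent $\sqrt l$ cannot be improved.

In contrast, we show that triangle-tripaths can be detected in polynomial time. Once a query is known to be on the tractable side, it is easy to tell whether the fixpoint algorithm alone solves it.

*Related work.* The closest work is [12], whose dichotomy we use as a black box. We know of no earlier lower bound for its classification problem, and of no improvement on its exponential bound. The fixpoint and matching algorithms originate in [4]. The classifications of self-join-free queries [9, 11] and of rooted tree queries [10] are computable in polynomial time, even with unboundedly many atoms. Hannula [6] studies the combined complexity of consistent query answering, a different problem whose input includes a database. For constraint satisfaction, Chen and Larose [3] proved that testing the tractability condition is NP-complete.

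Our hard queries borrow two devices from the examples $q_6$ and $q_7$ of [12]: a rotation of order three, and key positions that shift from one atom to the other. We reduce from a simple equality constraint problem of the kind studied in [2].

## 2 Preliminaries

We use the setting of [12]. The relation symbol $R$ has some arity, and its first $l$ positions form the primary key. A **fact** fills the positions with elements of an infinite domain, and an **atom** fills them with variables. For a fact or atom $a$, we write $a[i]$ for its $i$-th entry, $\overline{key}(a)$ for the tuple of its first $l$ entries, and $key(a)$ for the set of these entries. We call any $l$-tuple $s$ of elements a **key**, and write $set(s)$ for its set of entries.

A **database** is a finite set of facts. A **block** consists of all its facts with a given key, and a **repair** selects one fact per block. A **query** $q=AB$ is the existentially closed conjunction of two atoms. We write $q(ab)$ if some valuation $\mu$ has $\mu(A)=a$ and $\mu(B)=b$, and $q\{ab\}$ if $q(ab)$ or $q(ba)$. The problem $\mathrm{certain}(q)$ asks whether every repair of a given database satisfies $q$. When $q$ is the input of a problem, the arity and $l$ are part of the input.

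The query is **2way-determined** if neither of $key(A)$, $key(B)$ contains the other, and each atom contains all variables of $key(A)\cup key(B)$. For such a query, a **center** is a triple of facts $def$ with pairwise distinct keys such that $q(de)$ and $q(ef)$. It is a **triangle** if $q(fd)$, and a **fork** otherwise. It determines a set $g(e)$:

- $g(e)=key(d)$ if $key(d)\subseteq key(e)$, and either $key(f)\not\subseteq key(e)$ or $key(d)\subseteq key(f)$;
- $g(e)=key(f)$ under the symmetric condition;
- $g(e)=key(e)$ otherwise.

Thus $g(e)$ is one of the three key sets and is contained in $key(e)$. If one of the three sets is contained in the other two, then $g(e)$ is that set.

An **arm** from a fact $c_0$ is a sequence of facts $c_0,a_0,c_1,a_1,\dots,c_n$, with $n\ge0$, where for $i<n$ the facts $a_i$ and $c_i$ are distinct and have the same key, and $q\{a_ic_{i+1}\}$. A **tripath** with center $def$ is a union of three arms, from $d$, $e$ and $f$, such that:

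- the facts $c_i$ of the three arms have pairwise distinct keys;
- the last fact $u$ of each arm satisfies $g(e)\not\subseteq key(u)$.

This is the definition of [12, Section 7], with the tree of blocks read outward from its center. It is a **fork-tripath** or a **triangle-tripath** according to its center.

A 2way-determined query has one of three **types**. It is of **fork type** if it admits a fork-tripath, of **triangle type** if it admits a triangle-tripath but no fork-tripath, and **tripath-free** otherwise.

**Theorem 2.1** ([12, Sections 8–10]). *Let $q$ be 2way-determined. If $q$ is of fork type then $\mathrm{certain}(q)$ is coNP-complete, and otherwise it is in PTime. The greedy fixpoint algorithm $\mathrm{Cert}_k(q)$ of [4] computes $\mathrm{certain}(q)$ for some $k$ if $q$ is tripath-free, and for no $k$ if $q$ is of triangle type.*

All other two-atom queries, including those with two relation symbols, are classified by polynomial time tests ([9] and [12, Section 2 and Theorems 4.2, 6.1]). These check whether the query collapses to one atom, and compare sets of variables. The **hard side** of the dichotomy consists of the queries declared coNP-complete by these tests or by Theorem 2.1.

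Our goal is the following result.

**Theorem 2.2.** *Let $q$ range over 2way-determined queries, and let $l$ be the key length.*

1. *Deciding whether $q$ is of fork type is NP-complete. For each of the other two types the problem is coNP-complete.*
2. *The type of $q$ can be computed in time $2^{O(\sqrt l)}|q|^{O(1)}$. Under ETH, none of the three types can be recognized in time $2^{o(\sqrt l)}|q|^{O(1)}$.*
3. *For every tripath of $q$ there is one with the same center and at most $135l+57$ blocks. For infinitely many $l$, some query of fork type has no tripath with at most $(l-16)/6$ blocks.*
4. *Whether $q$ admits a triangle-tripath is decidable in polynomial time. If neither $\overline{key}(A)$ nor $\overline{key}(B)$ repeats a variable, the type of $q$ is computable in polynomial time.*

Together with the classification just recalled, this gives:

**Corollary 2.3.** *Deciding whether a two-atom query is on the hard side of the dichotomy is NP-complete. If PTime $\ne$ NP, the set of two-atom queries $q$ with $\mathrm{certain}(q)$ in PTime is coNP-complete.*

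From now on all queries are 2way-determined.

## 3 Outline of the classification

The proof has four steps.

- In Section 4 we replace the arms of a tripath by walks between keys. Walks need not be disjoint. A syntactic condition, flexibility, is necessary for a tripath to exist and allows us to make them disjoint.
- In Section 5 we show that it suffices to consider walks of length at most $5l$ whose directions form a spiral.
- In Section 6 we show that, once the spirals are chosen, the remaining test is a unification problem. This gives all the upper bounds.
- In Section 7 we construct queries for which choosing a spiral amounts to satisfying a formula. This gives all the lower bounds.

## 4 Tripaths and loose centers

For keys $s,t$, write $s\to t$ if some valuation maps $\overline{key}(A)$ to $s$ and $\overline{key}(B)$ to $t$. A **pattern** is a word $w\in\{+,-\}^n$. A **walk** with pattern $w$ is a sequence of keys $t_0,\dots,t_n$ such that $t_{i-1}\to t_i$ when $w_i=+$, and $t_i\to t_{i-1}$ when $w_i=-$. The keys along an arm form a walk.

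A key $s$ is **loose along** $w$ if some walk with pattern $w$ leads from $s$ to a key $t$ with $set(s)\not\subseteq set(t)$. It is **loose** if it is loose along some pattern. A center is loose if its three keys are.

Let $K=key(A)\cap key(B)$. Partition the key positions into **classes**, using the least equivalence that relates $i$ and $j$ whenever $A[i]=A[j]$ or $B[i]=B[j]$. A class is **$A$-free** if none of its positions $i$ has $A[i]\in K$. We define $B$-free classes in the same way. The query is **flexible** if it has an $A$-free class and a $B$-free class, possibly the same one.

**Theorem 4.1.** *A center is the center of a tripath if and only if it is loose and $q$ is flexible.*

For instance, $R(\underline{xu}\,xy)\wedge R(\underline{uy}\,xz)$ is flexible, since $\{1\}$ is $A$-free and $\{2\}$ is $B$-free. All its keys are loose along $++$, so each of its centers extends to a tripath.

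The proof uses the following notions. A **hub** is a mapping $h$ from $K$ to elements, and $set(h)$ is its image. A key $s$ has **$A$-hub** $h$ if $s=\mu(\overline{key}(A))$ for some $\mu$ extending $h$. We define $B$-hubs in the same way. A key has at most one hub of each kind. We have $s\to t$ exactly when the $A$-hub of $s$ and the $B$-hub of $t$ exist and coincide, and we call this the hub of the step. A key is **two-sided** if it has both kinds of hub, which happens exactly when it is constant on every class.

**Lemma 4.2.** *The center of a tripath is loose.*

*Proof.* Let $Z$ be the set of elements common to all keys reachable from $\overline{key}(e)$ by a walk. The keys of $d,e,f$ are reachable from one another. So each contains $Z$, and each is loose unless its set of entries equals $Z$. If one of the three sets equals $Z$, it is contained in the other two, and $g(e)=Z$. This is impossible, since the arm from $e$ reaches a key that misses an element of $g(e)$. ∎

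**Lemma 4.3.** *A query that admits a tripath is flexible.*

*Proof.* Suppose that no class is $A$-free. The other case is symmetric, with $d$ in place of $f$. Then a two-sided key $s$ is determined by its $A$-hub $h$, and $set(s)=set(h)$.

Consider a tripath. Let $t_0=\overline{key}(e)$, and let $t_1,\dots,t_n$ be the keys along the arm from $f$. These keys are pairwise distinct and form a walk starting with $t_0\to t_1$. Let $h_i$ be the hub of the step between $t_{i-1}$ and $t_i$. We show by induction that $h_i$ is the $A$-hub of a two-sided key $t_j$ with $j<i$, and that $key(e)\subseteq set(h_i)$.

This holds for $i=1$ because $t_0$ is two-sided. The induction step is immediate if $h_{i+1}=h_i$. Otherwise $t_i$ has the two distinct hubs $h_i$ and $h_{i+1}$, so it is two-sided. Its $A$-hub is not $h_i$, since that would give $t_i=t_j$. So its $A$-hub is $h_{i+1}$, and $set(h_{i+1})=set(t_i)\supseteq set(h_i)$.

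We obtain $g(e)\subseteq key(e)\subseteq set(h_n)\subseteq set(t_n)$, contrary to the definition of a tripath. ∎

**Lemma 4.4.** *Let $q$ be flexible, and let $def$ be a center whose keys are loose along patterns of length at most $N$. Then $def$ is the center of a tripath with at most $27(N+2)+3$ blocks.*

*Proof.* The set $g(e)$ is the set of entries of one of the three keys, and these keys are at distance at most two from one another. So from each of them there is a walk of length at most $N+2$ to a key that misses an element of $g(e)$. Fix three such walks. We turn them into arms one after the other.

An element is *fresh* if it occurs neither in $d,e,f$, nor in the three walks, nor in anything constructed so far. A *new $A$-key at $h$* is a key $\mu(\overline{key}(A))$, where $\mu$ extends $h$ with fresh elements. It contains a fresh element because $key(A)\not\subseteq key(B)$. New $B$-keys are defined symmetrically. Fix an $A$-free class $X$ and a $B$-free class $Y$.

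Let $t_0,\dots,t_n$ be one of the walks, and let $h_1,\dots,h_n$ be the hubs of its steps. If $n=0$, the arm consists of the center fact alone. Assume $n\ge1$.

*Step 1: making the keys distinct.* Keep $t_0$, and replace $t_n$ by a new $A$-key at $h_n$. This key still misses an element of $g(e)$. For $0<i<n$, delete $t_i$ if $h_i=h_{i+1}$.

If $h_i\ne h_{i+1}$, then $t_i$ is two-sided. Overwriting a two-sided key on $X$ with a single element gives a two-sided key with the same $A$-hub. Overwriting it on $Y$ likewise preserves the $B$-hub. Take two fresh elements $\alpha,\beta$. If $X=Y$, replace $t_i$ by $t_i[X:=\alpha]$, which has the same two hubs. If $X\neq Y$, replace it by the three keys
$$t_i[X:=\alpha],\qquad t_i[X:=\alpha,\,Y:=\beta],\qquad t_i[Y:=\beta].$$
The first has the $A$-hub of $t_i$ and the last has its $B$-hub. The first two share their $B$-hub, and the last two share their $A$-hub. List them in this order or in reverse, so as to start at $h_i$ and finish at $h_{i+1}$.

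We now have a sequence $t_0=s_0,s_1,\dots,s_p$ with $p\le3n$, in which consecutive keys share a hub. Their fresh elements make $s_1,\dots,s_p$ distinct from one another and from all earlier keys.

*Step 2: connecting them.* Let $s,s'$ be consecutive keys with common hub $h$. If $h$ is the $A$-hub of both, insert a new $B$-key $c$ at $h$, so that $s\to c\leftarrow s'$. Proceed symmetrically if it is the $B$-hub of both. Otherwise, say that $h$ is the $A$-hub of $s$ and the $B$-hub of $s'$. Insert a new $B$-key $c$ and a new $A$-key $c'$ at $h$, so that $s\to c\leftarrow c'\to s'$.

Call the inserted keys *connectors*. Each has a *private* element, which occurs in no other key of the construction and not in $d,e,f$. The result is a walk with at most $9n$ steps.

*Step 3: adding the facts.* For each step, take a valuation $\mu$ witnessing it, with fresh values outside $key(A)\cup key(B)$, and add $\mu(A)$ and $\mu(B)$. Counting the center fact, each key of the walk receives two facts, except the last, which receives one. It remains to see that the two facts differ.

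At a connector, both are images of the same atom. This atom contains $key(A)\cup key(B)$, so equal facts would make the two neighbors of the connector equal, which they are not. Any other key, except the last, is followed by a connector. The private element of this connector occurs in the fact created by the step towards it, and not in the other fact.

The three arms thus form a tripath, and each adds at most $9(N+2)$ blocks to those of the center. ∎

Theorem 4.1 follows from these three lemmas.

## 5 Loose keys and spirals

A **run** of a pattern is a maximal factor of equal signs. A **spiral** is a pattern whose runs have strictly increasing lengths. This section proves the following.

**Theorem 5.1.** *Let $s$ be a loose key.*

1. *It is loose along a spiral of length at most $5l$.*
2. *If walks with patterns $+^l$ and $-^l$ both start from $s$, then it is loose along $+^l$.*

Walks are finite and are preserved by injective renamings of elements. Looseness along $w$ therefore depends only on the equalities among the entries of $s$, and not on the choice of infinite domain. In this section we take the domain to be $\mathbb C$. Then $T=\{(s,t)\mid s\to t\}$ is a linear subspace of $\mathbb C^l\times\mathbb C^l$. So is the relation $T_w$ that links the first and last keys of the walks with pattern $w$. Define
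$$E_w=\{(s,s')\mid (s,t)\in T_w\text{ and }(s',t)\in T_w\text{ for some }t\}.$$

Missing an element is not a linear condition. Nevertheless, looseness along $w$ depends only on $E_w$. Call $s'$ a **variant** of $s$ if it is obtained by replacing all occurrences of one element of $s$ by one element outside $s$.

**Lemma 5.2.** *A key $s$ is loose along $w$ if and only if $(s,s')\in E_w$ for some variant $s'$ of $s$.*

*Proof.* Suppose $(s,t)\in T_w$ and $z\in set(s)\setminus set(t)$. Exchange $z$, throughout the walk, with an element outside $s$ and $t$. This gives a walk from a variant $s'$ to $t$, so $(s,s')\in E_w$.

Conversely, suppose that $(s,t),(s',t)\in T_w$, where $s'$ is obtained by replacing $z$. Let $\sigma$ exchange $z$ with an element outside $s,s',t$. Then $(s',\sigma t)\in T_w$, and by linearity
$$(s,\sigma t)=(s,t)-(s',t)+(s',\sigma t)\in T_w .$$
The key $\sigma t$ misses $z$. ∎

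A **register** of length $n\ge1$ is a relation on $\mathbb C^n$ consisting of the pairs $(x,y)$ that satisfy $y_{i+1}=x_i$ for $1\le i<n$, together with none, one or both of the equations $x_n=0$ and $y_1=0$. Its top end is **closed** if $x_n=0$ is imposed, and its bottom end is closed if $y_1=0$ is imposed.

**Theorem 5.3** (Kronecker; see [5, Chapter XII]). *For every subspace $T\subseteq\mathbb C^l\times\mathbb C^l$ there are decompositions $\mathbb C^l=V_0\oplus\dots\oplus V_r$ and $T=T^0\oplus\dots\oplus T^r$, with $T^j\subseteq V_j\times V_j$, such that $T^0$ is the graph of an automorphism of the possibly zero space $V_0$, and every other $T^j$ is a register in a suitable basis of $V_j$.*

This is the canonical form of the pencil formed by the two projections $T\to\mathbb C^l$. The two kinds of singular blocks give the registers with zero or two closed ends. The Jordan blocks at $0$ and $\infty$ give those with one closed end, and the other Jordan blocks make up $T^0$. No nonzero vector of $T$ is annihilated by both projections, so the singular block with zero target space does not occur.

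Fix such a decomposition. The lengths of its registers sum to at most $l$.

The **height** after a prefix of $w$ is its number of signs $+$ minus its number of signs $-$. For integers $\beta<0<\alpha$, the **exit** of $w$ from $(\beta,\alpha)$ is whichever of these two heights is reached first, and is "none" if neither is reached. The pair $(\beta,\alpha)$ is **relevant** if some register has length $\alpha-\beta-1$.

**Lemma 5.4.** *We have $(s,s')\in E_w$ if and only if $s$ and $s'$ have the same component in $V_0$, and their components $x,x'$ in each register, say of length $n$, satisfy the following for $1\le i\le n$:*

- *if the exit of $w$ from $(-i,\,n+1-i)$ is "none", then $x_i=x'_i$;*
- *if it is $n+1-i$ and the top is closed, or it is $-i$ and the bottom is closed, then $x_i=x'_i=0$.*

*In particular, $E_w$ depends only on the exits of $w$ from the relevant pairs.*

*Proof.* A sequence is a walk exactly when each of its components is, so we may treat the summands separately. On $V_0$ the relation $T_w$ is a bijection, and $E_w$ is equality.

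Consider a walk in a register. The equations $y_{i+1}=x_i$ group the coordinates of its successive vectors into *threads*, each carrying one value. A thread moves up at a step $+$ and down at a step $-$, until it leaves the register. The only other equations set to zero the threads that enter or leave through a closed end. Distinct threads are therefore independent, and those entering after the start can always be set to zero.

The thread starting at coordinate $i$ leaves when the height first equals $n+1-i$ or $-i$. If it never leaves, it is part of the last vector, and two walks with the same last vector must agree on it. If it leaves through a closed end, it is zero in both walks. If it leaves through an open end, it is unconstrained. ∎

**Lemma 5.5.** *For every pattern there is a spiral of length at most $5l$ with the same exits from all relevant pairs.*

*Proof.* Let $w$ be a shortest pattern with the required exits. We may assume that it is nonempty. List its nonzero heights in order of first visit. This list determines all exits. Cut it into maximal segments $S_1,\dots,S_m$ of heights with the same sign. Let $z_j$ be the last entry of $S_j$, and let $z_0=0$.

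The pattern that goes straight from $z_0$ to $z_1$, then straight to $z_2$, and so on, has the same list and is no longer than $w$. So we may assume that it is $w$. Its run lengths are $a_j=|z_{j-1}|+|z_j|$. They increase strictly because $|z_{j+1}|>|z_{j-1}|$. Hence $w$ is a spiral.

The pattern visits $a_m+1$ heights. If $a_m>l$, it has visited at least $l+1$ heights before its last step. At most $l$ integers lie strictly inside a relevant pair, so all these pairs have already been exited and the last step can be removed. By minimality, $a_m\le l$.

Now let $1\le j\le m-3$. Shorten $w$ by going straight from $z_{j-1}$ to $z_{j+2}$ and then continuing as before. In the list of first visits, this just swaps $S_{j+1}$ and $S_{j+2}$. By minimality the exit from some relevant pair $(\beta,\alpha)$ changes, so this pair has one endpoint in each of these two segments. Assume $z_j>0$, the other case being symmetric. Then
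$$z_{j+1}\le\beta<z_{j-1}\qquad\text{and}\qquad z_j<\alpha\le z_{j+2}.$$
Hence some register has a length $n_j=\alpha-\beta-1$ with
$$a_j<n_j<a_{j+2}.$$

The lengths $n_j$ for odd $j$ are thus distinct. They belong to distinct registers and sum to at most $l$. The same holds for even $j$. So $\sum_{j\le m-3}a_j\le2l$, and the at most three remaining runs contribute at most $3l$. ∎

*Proof of Theorem 5.1.* Item 1 follows from Lemmas 5.2, 5.4 and 5.5.

For item 2, take a pattern $w$ and a variant $s'$ with $(s,s')\in E_w$. By Lemma 5.4, $s$ and $s'$ agree in $V_0$. Walks with patterns $+^l$ and $-^l$ start from $s$ and, by renaming, from $s'$. Along $+^l$ all initial threads leave through the top, and along $-^l$ they all leave through the bottom. So $s$ and $s'$ are zero in every register with a closed end. No exit of $+^l$ from a relevant pair is "none", so Lemma 5.4 gives $(s,s')\in E_{+^l}$. We conclude by Lemma 5.2. ∎

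## 6 Small tripaths and membership in NP

We now prove the upper bounds of Theorem 2.2. They rest on the following test.

**Proposition 6.1.** *Given $q$ and three patterns $w_d,w_e,w_f$, one can decide in polynomial time whether there is a fork $def$ whose keys are loose along $w_d,w_e,w_f$ respectively. The same holds for triangles.*

*Proof.* A *configuration* consists of facts $d,e,f$ with $q(de)$ and $q(ef)$, together with three walks from their keys that have the given patterns. Take one unknown for each entry of these facts and walks. The configurations are exactly the solutions of a system of equalities between the unknowns, which has polynomial size. The *generic* configuration gives two unknowns the same value only when the system forces it. It can be computed in polynomial time.

We are looking for a configuration in which the keys of $d,e,f$ are distinct, $q(fd)$ fails, and in each walk some entry of the first key differs from all entries of the last. This condition is built from disequalities using only conjunction and disjunction. A disequality that holds in some configuration holds in the generic one. So it suffices to test the generic configuration.

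For triangles, add the equalities expressing $q(fd)$ to the system and drop the requirement that $q(fd)$ fails. ∎

*Proof of the upper bounds in Theorem 2.2.* Consider any tripath. By Theorem 4.1, $q$ is flexible and the center is loose. Theorem 5.1(1) lets us apply Lemma 4.4 with $N=5l$. This gives the bound $135l+57$ of item 3.

By the same two theorems, $q$ is of fork type exactly when it is flexible and the fork test of Proposition 6.1 succeeds for some three spirals of length at most $5l$. Flexibility can be checked in polynomial time, so the problem is in NP.

A spiral is determined by its first sign and its set of run lengths. An integer $n$ has $2^{O(\sqrt n)}$ partitions [7]. We can therefore try all triples of spirals in time $2^{O(\sqrt l)}|q|^{O(1)}$.

The keys of a triangle lie on a directed cycle of $\to$, so Theorem 5.1(2) applies to them. Hence $q$ admits a triangle-tripath exactly when it is flexible and the triangle test succeeds for $w_d=w_e=w_f=+^l$. This takes polynomial time. It follows that the other two types are recognizable in coNP, and that the type is computable within the time bound of item 2.

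Finally, suppose that neither key tuple repeats a variable. Then every key has a successor and a predecessor for $\to$. Theorem 5.1(2) applies to all loose keys, so the pattern $+^l$ suffices for forks as well. This completes item 4. ∎

## 7 Choice systems and NP-hardness

A **choice system** $\Phi$ has a finite set $U$ of unknowns, including a distinguished unknown $\bot$, and $m\ge1$ constraints
$$u_i\in\{v_i,v_i'\}\qquad(1\le i\le m),$$
where $u_i,v_i,v_i'\in U$. A **solution** is a mapping $\nu$ from $U$ to elements such that $\nu(u_i)\in\{\nu(v_i),\nu(v'_i)\}$ for all $i$. Constant mappings are always solutions. We call $\Phi$ **satisfiable** if it has a nonconstant solution.

**Theorem 7.1.** *Given $\Phi$ and an integer $M\ge m$, one can construct, in time polynomial in $|\Phi|$ and $M$, two 2way-determined queries $q^\circ$ and $q^\triangle$ with key length*
$$l=4+3m(m+2)+(|U|+1)(2M+1)$$
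*and arity less than $6l$, such that:*

1. *if $\Phi$ is satisfiable, both are of fork type;*
2. *otherwise $q^\circ$ is tripath-free and $q^\triangle$ is of triangle type;*
3. *every tripath of either query has more than $M$ blocks.*

The idea is that the key of $e$ stores a mapping $\nu$. A walk can lose an element of this key only by leaving the range of heights $[-M,M]$. On the way it must leave each range $[-i,i]$. Leaving it first at the top checks $\nu(u_i)=\nu(v_i)$, and leaving it first at the bottom checks $\nu(u_i)=\nu(v'_i)$.

### 7.1 The queries

*The key positions.* A **track** of radius $\rho$ is a group of $2\rho+1$ positions, called cells $-\rho,\dots,\rho$. The key consists of:

- one **anchor** position and three **wheel** positions;
- for each constraint $i$, three **test tracks** of radius $i$, labelled $u_i,v_i,v'_i$ in this order;
- for each $u\in U$, a **storage track** of radius $M$, labelled $u$;
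- one unlabelled **spare track** of radius $M$.

This gives the stated value of $l$.

*The relation between keys.* We want $s\to t$ to hold exactly when the following equalities do.

- **(S1)** The anchors of $s$ and $t$ agree. If the wheel of $s$ is $(c_1,c_2,c_3)$, that of $t$ is $(c_2,c_3,c_1)$.
- **(S2)** On a track of radius $\rho$, cell $j+1$ of $t$ equals cell $j$ of $s$, for $-\rho\le j<\rho$.
- **(S3)** In $s$, the first and second test tracks of each constraint $i$ agree at cell $i$.
- **(S4)** In $t$, the first and third test tracks of each constraint $i$ agree at cell $-i$.

Let $\bar x,\bar y$ be $l$-tuples of variables that, in the roles of $s,t$, satisfy these equalities and only their consequences. They will be the key tuples of $A$ and $B$.

*The initial condition.* A triple of keys $(s,t,r)$ is **initial** if there are a mapping $\nu$ on $U$ and an element $\zeta$ with the following properties. We call $\nu(\bot)$ the **blank**.

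- **(I1)** In $s$, cell $0$ of every track labelled $u$ holds $\nu(u)$. The anchor and all other cells of labelled tracks are blank.
- **(I2)** On each labelled track, the lowest cell in $t$ and the highest cell in $r$ are blank.
- **(I3)** All cells of the spare track hold $\zeta$, in each of $s,t,r$.
- **(I4)** For the query $q^\circ$ only: $\zeta$ is the blank.

Both $\nu$ and $\zeta$ can be read from $s$. Being initial is therefore a conjunction of equalities among the $3l$ entries of $(s,t,r)$. After removing redundant equalities, it is described by a set $P$ of fewer than $3l$ pairs of positions.

*The atoms.* Let $\bar z$ be a tuple of $l$ further distinct variables. The first $3l$ positions of the atoms are
$$A=R(\underline{\bar x}\ \bar y\ \bar z\ \cdots),\qquad B=R(\underline{\bar y}\ \bar z\ \bar x\ \cdots).$$
For each $(i,j)\in P$ we add one position. It holds the variable $A[i]$ in $A$ and the variable $B[j]$ in $B$.

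The two atoms have the same variables. The variable of $\bar x$ at the top of the spare track does not occur in $\bar y$, and the variable of $\bar y$ at its bottom does not occur in $\bar x$. So the query is 2way-determined. These two positions are singleton classes, the first $A$-free and the second $B$-free. So the query is flexible.

### 7.2 Correctness

The next three lemmas apply to both queries.

**Lemma 7.2.** *There is a center $def$ with keys $r,s,t$, in this order, if and only if these keys are distinct, $r\to s\to t$, and $(s,t,r)$ is initial. The center is a triangle if and only if the mapping $\nu$ of this triple is constant.*

*Proof.* Let $F_A(s,t,r)$ be the fact that starts with $s,t,r$ and repeats its $i$-th entry at the position added for each $(i,j)\in P$. Let $F_B(s,t,r)$ repeat the $j$-th entry instead. These two facts are equal exactly when $(s,t,r)$ is initial. The pairs $(a,b)$ with $q(ab)$ are the pairs
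$$\big(F_A(s,t,r),\ F_B(t,r,s)\big)\quad\text{with } s\to t\text{ and } r\text{ arbitrary}.$$
So facts $d,e,f$ with keys $r,s,t$ satisfy $q(de)$ and $q(ef)$ exactly when $r\to s\to t$ and
$$d=F_A(r,s,t),\qquad e=F_B(s,t,r)=F_A(s,t,r),\qquad f=F_B(t,r,s).$$
This proves the first claim. In addition, $q(fd)$ holds exactly when $t\to r$ and both $(t,r,s)$ and $(r,s,t)$ are initial.

Suppose that $\nu$ is constant. By (I1)–(I3), (S1) and (S2), all three keys have a blank anchor, blank labelled tracks, and $\zeta$ throughout the spare track. Their wheels are the three successive rotations of one triple. Hence $t\to r$ and both rotated triples are initial.

Suppose instead that $\nu(u)\neq\nu(\bot)$ for some $u$. In $t$, cell $1$ of the storage track of $u$ holds $\nu(u)$, which differs from the anchor. So $(t,r,s)$ is not initial, and the center is a fork. ∎

**Lemma 7.3.** *Let $(s,t,r)$ be initial with mapping $\nu$, and consider a walk from $s$ to a key that misses an element of $s$. Then the walk has more than $M$ steps, and $\nu$ is a solution of $\Phi$.*

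*Proof.* By (S1), the elements at the anchor and on the wheel of $s$ occur in every key of the walk. Every other element of $s$ occurs at cell $0$ of a track of radius $M$. By (S2), as long as the walk has stayed within heights $[-\rho,\rho]$, the original content of cell $0$ of a track of radius $\rho$ sits in the cell numbered by the current height. So the walk must leave $[-M,M]$, and it has more than $M$ steps.

Fix $i\le m$, and consider the first step that leaves $[-i,i]$. Let $s'$ be the key just before this step.

If the step goes from height $i$ to $i+1$, then cell $i$ of the test tracks of constraint $i$ holds $\nu(u_i),\nu(v_i),\nu(v'_i)$ in $s'$. As $s'$ is the source of an arrow, (S3) gives $\nu(u_i)=\nu(v_i)$.

If the step goes from $-i$ to $-i-1$, these values are at cell $-i$. As $s'$ is the target of an arrow, (S4) gives $\nu(u_i)=\nu(v'_i)$. ∎

**Lemma 7.4.** *Let $\nu$ be a solution of $\Phi$ and let $\zeta$ be an element, equal to $\nu(\bot)$ in the case of $q^\circ$. If $\nu$ is nonconstant or $\zeta\ne\nu(\bot)$, there is a loose center with mapping $\nu$.*

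*Proof.* Define $s$ by (I1) and (I3). Put on its wheel three distinct elements other than $\zeta$ and the values of $\nu$. Define $t$ and $r$ by one step forward and one step backward according to (S1) and (S2), filling the entering cells as (I2) and (I3) prescribe. All cells compared by (S3) and (S4) in these two steps are blank, so $r\to s\to t$. The wheels make the three keys distinct. Lemma 7.2 now gives a center.

Build a walk from $s$ as follows. For $i=1,\dots,m$ in turn, go straight to height $i+1$ if $\nu(u_i)=\nu(v_i)$, and straight to height $-i-1$ otherwise. Then take $2M+1$ steps $+$. At every step, fill all entering cells with the blank.

We check (S3) and (S4), which concern only entering and leaving cells. On the test tracks of constraint $i$, everything is blank except possibly the three values that started at cell $0$. Before phase $i$ the heights stay within $[-i,i]$, so these values leave during phase $i$. If they leave at the top, then $\nu(u_i)=\nu(v_i)$ by our choice of direction. If they leave at the bottom, then $\nu(u_i)\ne\nu(v_i)$, so $\nu(u_i)=\nu(v'_i)$ because $\nu$ is a solution. The walk is therefore valid.

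In its last key all tracks are blank. By hypothesis, cell $0$ of a storage track or of the spare track of $s$ holds a nonblank element $\gamma$. This element is not on the wheel, so the last key misses it. Since $M\ge1$, it also occurs in $r$ and $t$, both of which are adjacent to $s$. So all three keys are loose. ∎

*Proof of Theorem 7.1.* Suppose that $\Phi$ has a nonconstant solution $\nu$. Lemma 7.4, with $\zeta=\nu(\bot)$, gives a loose center for either query. It is a fork by Lemma 7.2, and it extends to a tripath by Theorem 4.1. This proves item 1.

In any tripath, the arm from $e$ ends at a key that misses an element of $g(e)\subseteq key(e)$. By Lemmas 7.2 and 7.3 the tripath has more than $M$ blocks, which is item 3, and the mapping $\nu$ of its center is a solution.

If $\Phi$ is unsatisfiable, this mapping must be constant. For $q^\circ$, every element of $key(e)$ is then at the anchor or on the wheel, and no walk can lose it. So $q^\circ$ has no tripath. For $q^\triangle$, the center is a triangle by Lemma 7.2, so there is no fork-tripath. Finally, Lemma 7.4 with a constant $\nu$ and $\zeta\neq\nu(\bot)$ gives a loose triangle for $q^\triangle$, and hence a triangle-tripath. This proves item 2. ∎

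*Proof of the lower bounds in Theorem 2.2.* Let $\varphi$ be a 3-CNF formula with $n$ variables and $c$ clauses. Take as unknowns $\bot$, $\top$, all literals, and one unknown $y_C$ per clause. For each variable $x$ and each clause $C=\lambda_1\vee\lambda_2\vee\lambda_3$, impose
$$x\in\{\bot,\top\},\quad \neg x\in\{\bot,\top\},\quad \bot\in\{x,\neg x\},\quad y_C\in\{\lambda_1,\lambda_2\},\quad \top\in\{y_C,\lambda_3\}.$$

A satisfying assignment gives a nonconstant solution, with $y_C$ taking the truth value of $\lambda_1\vee\lambda_2$. Conversely, a solution takes only the values $\nu(\bot)$ and $\nu(\top)$, and these differ if it is nonconstant. The literals with value $\nu(\top)$ then meet every clause and include no complementary pair. So this choice system is satisfiable exactly when $\varphi$ is.

Apply Theorem 7.1 with $M=m=3n+2c$. Then $\varphi$ is satisfiable exactly when $q^\circ$ is of fork type. It is unsatisfiable exactly when $q^\circ$ is tripath-free, and exactly when $q^\triangle$ is of triangle type. This gives the hardness claims of item 1.

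Here $l=O((n+c)^2)$. Recognizing any of the three types in time $2^{o(\sqrt l)}|q|^{O(1)}$ would therefore solve 3-SAT in time $2^{o(n+c)}$. By the sparsification lemma [8] this contradicts ETH, which proves item 2.

For item 3, take $U=\{\bot,\top\}$ with the single constraint $\top\in\{\bot,\top\}$. This system is satisfiable. For each $M\ge1$ we obtain a query of fork type with $l=6M+16$, all of whose tripaths have more than $M=(l-16)/6$ blocks. ∎

## 8 Conclusion

We have determined the cost of applying the two-atom dichotomy. In the worst case, the smallest fork-tripath of a query has $\Theta(l)$ blocks. Deciding whether one exists is NP-complete, and under ETH the best possible dependence on the key length is $2^{\Theta(\sqrt l)}$.

The lower bound carries over to every class of conjunctive queries that contains the two-atom queries of all arities. Unless PTime = NP, no such class has a tractability criterion that can be checked in polynomial time, as the attack graph criterion of [11] can for self-join-free queries.

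Our hard queries have long keys with repeated variables. By Theorem 2.2, the classification takes polynomial time if $l=O(\log^2|q|)$ or if no key tuple repeats a variable. We have not tried to optimize the constants in the linear bounds, and we leave open whether the upper bounds extend to queries with constants.
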